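# On Convergence Laws for Two-Variable Logic with Linear Counting on Dense Undirected Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order logic with linear inequalities between counting terms, on the undirected random graph $G(n,p)$ with constant $p$ and independent vertex labels. With two variables, when the terms of each inequality bind the same variable, the probability of every formula converges along each residue class of $n$ modulo some integer. For the modal fragment $K^\#$ it converges outright. With three variables, convergence can fail along every residue class. The positive results cover all sum-aggregation graph neural networks with rational weights, truncated ReLU and finitely many rational input features, with no genericity assumption.

## 1 Introduction

A specification of a learned classifier seldom holds on all inputs, so one asks on what proportion of large inputs it holds. For graph neural networks (GNNs) with sum aggregation and truncated ReLU, this is a question about the modal logic with counting $K^\#$ [5, 19]. Ghosh and Schwarzentruber [12] showed that on trees the proportion can oscillate, and asked when it converges on graphs.

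The difficulty comes from ties. For independent fair labels $\mathsf a,\mathsf b$, the formula $\#\mathsf a=\#\mathsf b$ holds at about $\sqrt n$ vertices. Two independent ties hold together at boundedly many vertices, and nested ties give sets of size $n^{3/4}$, $n^{1/4}$ and so on. A later inequality can compare these sets and react to their fluctuations. In an undirected graph, moreover, the edges that put a vertex into such a set are counted again from their other end.

We prove that convergence nevertheless holds on dense undirected graphs, and we extend the result to global counting. Let $\mathrm{FO}^k[\#]$ be $k$-variable first-order logic with integer inequalities $\sum_i c_i\,\#y.\psi_i\ge c_0$, where all terms bind the same variable. Let $\mu_n(\varphi)$ be the probability that $\varphi$ holds at vertex $1$ of $G(n,p)$, with independent, identically distributed labels from a finite set.

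**Theorem 1.** *Fix $p\in(0,1)$ and the distribution of the labels.*

1. *For every formula $\varphi$ of $\mathrm{FO}^2[\#]$ with at most one free variable, there is an integer $M$, depending only on $\varphi$, such that $\mu_n(\varphi)$ converges along each residue class modulo $M$.*
2. *For every $K^\#$-formula, and more generally every unmixed formula (Section 3.2), $\mu_n(\varphi)$ converges.*

*In both cases, the fraction of vertices satisfying $\varphi$ converges in distribution along the same values of $n$.*

**Theorem 2.** *For every $p\in(0,1)$, there is a sentence of $\mathrm{FO}^3[\#]$ whose probability converges along no residue class.*

Our contributions are thus the following.

- *Convergence.* We obtain a limit law that allows nested ties, and we locate the number of variables at which it fails (Figure 1).
- *GNNs.* Take a sum-aggregation GNN with rational weights, truncated ReLU and finitely many rational input features. Its acceptance probability converges if it has no global readout, and converges along residue classes otherwise.

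| Logic | Behaviour of $\mu_n$ on $G(n,p)$, $p$ constant |
|---|---|
| $K^\#$ | converges |
| $\mathrm{FO}^2[\#]$ | converges modulo some $M$; for $p=1/2$, $M>1$ can be needed |
| $\mathrm{FO}^3[\#]$ | can diverge along every residue class |

*Figure 1. Convergence results on undirected graphs.*

**Outline.** Section 2 covers related work and Section 3 defines the logics. Section 4 collects counting estimates. Section 5 analyses a process that reveals the truth values of a formula step by step. Section 6 proves the two theorems, and Section 7 lists open problems.

## 2 Related Work

First-order logic has a 0-1 law on $G(n,p)$ [10, 13]. Kolaitis and Kopparty [17] proved a modular convergence law for its extension by parity quantifiers.

For cardinality comparisons, Fayolle, Grumbach and Tollu [11] obtained limit laws when no free variable occurs under the generalized quantifiers. This excludes counting the neighbours of a vertex. Keisler and Lotfallah [16] allow free variables but exclude critical thresholds. Without such restrictions, Haber, Hershko, Mirabi and Shelah [15] showed that equicardinality interprets a segment of arithmetic. Theorem 2 is a short three-variable example in the same spirit. Theorem 1 allows both a free variable and critical thresholds.

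Adam-Day, Iliant and Ceylan [3] proved a 0-1 law for sum-aggregation GNNs with readout on undirected $G(n,p)$. They allow real weights and features, but assume *synchronous saturation*, which rules out ties at leading order. Later results concern averaging [1, 2] or summation with connectives that preserve concentration [6]. Sharp thresholds fall outside these languages.

Ghosh and Schwarzentruber [12] prove convergence on trees for a modified quantity, in which limits are taken one level at a time. Their graph model is directed. Ours is the undirected model of [3], where the rows of the adjacency matrix are dependent.

The closest methods come from majority dynamics. Sah and Sawhney [21] use the degree enumeration formulas of [8, 18]. Goel and Sah [14] partition the vertices by their histories and compare the degrees with tilted, conditioned binomial rows. We use that scheme too. Their classes have linear size. We must handle classes on many scales, including bounded ones, and obtain limit laws for their fluctuations and residues.

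## 3 Background and Preliminaries

### 3.1 Kripke model

A model is a finite simple undirected graph with a valuation of a finite set of propositions at each vertex. In the random model on $\{1,\dots,n\}$, edges appear independently with probability $p$. The valuations are independent of the edges and of each other, and have a fixed distribution.

### 3.2 Syntax and truth conditions

Formulas and terms of $K^\#_g$ are given by
$$\varphi::=\mathsf a\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf t\ge0,\qquad \mathsf t::=c\mid 1_\varphi\mid\#\varphi\mid\#_g\varphi\mid \mathsf t+\mathsf t\mid c\times \mathsf t,$$
where $\mathsf a$ is a proposition and $c\in\mathbb Z$. At a vertex $v$, the term $1_\varphi$ is the truth value of $\varphi$ at $v$. The term $\#\varphi$ counts the neighbours of $v$ satisfying $\varphi$, and $\#_g\varphi$ counts all vertices satisfying it.

The logic $K^\#$ is the fragment without $\#_g$. A formula is *unmixed* if none of its inequalities has both a $\#$-term and a $\#_g$-term at top level.

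### 3.3 Link with other logics

A GNN layer updates features by
$$h_v\leftarrow\sigma\Big(W_1h_v+W_2\sum_{u\sim v}h_u+W_3\sum_uh_u+b\Big),$$
where $\sigma(x)=\min(1,\max(0,x))$ acts coordinatewise. The weights are rational, and the inputs range over a finite set of rational vectors. A vertex is accepted according to its final feature.

**Proposition 3.** *Every $\mathrm{FO}^2[\#]$-formula with at most one free variable, and every such GNN, is equivalent to a $K^\#_g$-formula. If $W_3=0$ in all layers, the GNN is equivalent to a $K^\#$-formula.*

*Proof.* In a term $\#y.\psi(x,y)$, the formula $\psi$ is a Boolean combination of $x=y$, $E(x,y)$ and formulas with at most one free variable. Distinguish cases on the truth values of those that do not have $y$ free. In each case $\psi$ reduces to formulas $\alpha(y),\beta(y),\gamma(y)$ when $y$ is, respectively, equal to $x$, adjacent to $x$, or neither. The term then equals $1_\alpha+\#\beta+\#_g\gamma-\#\gamma-1_\gamma$. We conclude by induction, since $\exists$ is a special inequality.

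For GNNs we argue as in [5, 19]. The features of a layer lie in $[0,1]$ and have bounded denominators. They take finitely many values, each defined by linear inequalities over the previous layer. ∎

### 3.4 Asymptotic notation

The letters $c,C$ denote positive constants that may change, and $\tilde O$ hides a power of $\log n$. In each result, that power depends only on the powers in the hypotheses and on fixed discrete data. *Negligible* means $n^{-\omega(1)}$, and *whp* means with probability $1-o(1)$. For an angle $\theta$, $\|\theta\|$ is its distance to $2\pi\mathbb Z$.

## 4 Counting models

### 4.1 Counting graphs with given degrees

A *block* is a bipartite graph between disjoint sets $R$ and $C$, or a graph on $R=C$. We assume that $a=|R|$ and $b=|C|$ lie in $[n^c,n]$, and that $\max(a/b,b/a)$ is bounded or at least $n^c$.

Let $s_u$ be the degree of $u$ and $\lambda$ the edge density. The degree sequence is *flat* if $\lambda\to p$, $s_u=\lambda b+\tilde O(\sqrt b)$ on $R$, and $s_v=\lambda a+\tilde O(\sqrt a)$ on $C$. The two sides must have equal sums in the bipartite case, and the sum must be even otherwise.

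**Lemma 4.** *The number of bipartite blocks with a given flat degree sequence is*
$$\binom{ab}{\lambda ab}^{-1}\prod_{u\in R}\binom b{s_u}\prod_{v\in C}\binom a{s_v}\exp\Big(-\tfrac12(1-\eta_R)(1-\eta_C)+o(1)\Big),$$
*where $\eta_R=\sum_{u\in R}(s_u-\lambda b)^2/(\lambda(1-\lambda)ab)$ and $\eta_C$ is defined symmetrically. For $R=C$, the number is*
$$\sqrt2\,\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom a2}\prod_u\binom{a-1}{s_u}\exp\Big(\tfrac14(1-\eta^2)+o(1)\Big),$$
*where $\eta=\sum_u(s_u-\lambda(a-1))^2/(\lambda(1-\lambda)(a-1)^2)$.*

The second formula is due to McKay and Wormald [18]. The first, for $a\asymp b$, is due to Canfield, Greenhill and McKay [8]. Appendix A covers the remaining range.

Write $d_B(u)$ for the number of neighbours of $u$ in $B$, and $\operatorname{dens}(A,B)=\sum_{u\in A}d_B(u)/(|A||B|)$.

**Lemma 5.** *Fix nonempty $A\subseteq R$, $B\subseteq C$ and $w:C\to[-1,1]$. A uniform block with a given flat degree sequence satisfies the following whp.*

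1. *For all $u,u'\in R$, $\ \sum_{v\sim u}w(v)-\sum_{v\sim u'}w(v)=\tilde O(\sqrt{|C|})$.*
2. *For all $u,u'\in R$, $\ d_B(u)-d_B(u')=\tilde O(\sqrt{|B|})$.*
3. *$\operatorname{dens}(A,B)=\operatorname{dens}(A,C)+\operatorname{dens}(R,B)-\operatorname{dens}(R,C)+\tilde O((|A||B|)^{-1/2})$.*

The proof is in Appendix B.

### 4.2 Counting neighbourhoods

Sizes of definable sets will be functions of $n$ and of finitely many normalized fluctuations $z$. Fix a connected open set $U\subseteq\mathbb R^k$, with $k\ge0$, and a set of pairs $(n,z)\in\mathbb N\times U$ called *points*.

**Definition 6.** A *Puiseux polynomial* is a finite sum $\sum_\alpha n^\alpha f_\alpha(z)$ with $\alpha\in\mathbb Q$ and $f_\alpha$ real analytic. A function $X$ of the points is *expandable* if, for every $C$, almost every $z\in U$ has a neighbourhood on which $X$ is a Puiseux polynomial plus $O(n^{-C})$.

A nonzero analytic function vanishes only on a null set. This gives the following fact.

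**Fact 7.** *Let $X$ be expandable. For almost every $z_0$, either $X$ is negligible as $(n,z)\to(\infty,z_0)$, or $X=n^\alpha(f(z)+O(n^{-c}))$ near $z_0$, with $f$ analytic and $f(z_0)\ne0$. Hence, along any such sequence of points:*

- *if $X=\tilde O(1)$, then $X$ converges;*
- *if $X\to0$, then $X=O(n^{-c})$;*
- *if $X$ is unbounded, then $|X|\ge n^c$ eventually.*

Likewise, a Puiseux polynomial has constant sign, possibly zero, near almost every $z_0$ for large $n$. By Taylor expansion, expandability is preserved by sums, products and analytic functions of bounded quantities. It is also preserved by inverses and square roots where the argument is positive and not negligible. We call $z_0$ *generic* if it avoids the null sets attached to the countably many quantities that we use.

Let $B$ be a sum of $N\in[n^c,n]$ independent Bernoulli variables with parameters bounded away from $0$ and $1$. Write $\sigma^2$ for its variance and $u=(y-\mathbb EB)/\sigma$. The local Edgeworth expansion [20, Ch. VII] states that, for every $l$ and uniformly in $y\in\mathbb Z$,
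$$\Pr(B=y)=\frac{e^{-u^2/2}}{\sigma\sqrt{2\pi}}\Big(1+\sum_{k=1}^l\sigma^{-k}Q_k\Big)+O(\sigma^{-l-2}).\tag{1}$$
Here $Q_k$ is a universal polynomial in $u$ and the cumulants of $B$ divided by $\sigma^2$. The expansion is uniform in the parameters, since $|\mathbb Ee^{\mathrm i\theta B}|\le e^{-cN\|\theta\|^2}$.

**Fact 8.** *Let $B,B'$ be such sums with $\Theta(N)$ terms, possibly shifted by integers. Suppose that their means differ by $O(\epsilon\sqrt N)$ and their higher cumulants by $O(\epsilon N)$, where $n^{-1}\le\epsilon\le n^{-c}$. Then, for every $C$,*
$$\Pr(B'=y)=(1+\tilde O(\epsilon))\Pr(B=y)+O(n^{-C}).$$

*Proof.* For $|u|\le\log n$, compare the expansions (1). Otherwise both probabilities are negligible. ∎

**Lemma 9.** *For every integer matrix $A$ there is an integer $\Delta$ with the following property. Let $Y_1,\dots,Y_s$ be independent, each a sum of a fixed number of independent binomials. Suppose that the binomial parameters are Puiseux polynomials, with between $n^c$ and $n$ trials and success probabilities tending to $p$. Let $b$ be a vector of Puiseux polynomials that is integral and constant modulo $\Delta$ on the points. Then $\Pr(AY\le b)$ is expandable.*

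*Proof.* Work near a generic $z_0$. Order the variables so that their standard deviations satisfy $\sigma_j=O(\sigma_{j+1})$.

*Triangular sums.* Take any Boolean combination of linear inequalities and congruences in integer vectors $(b,y)$. We claim that, after finitely many case distinctions on residues and signs of affine functions of $b$, the sum of a Schwartz function $f$ over the solutions $y$ is a fixed signed combination of sums
$$\sum_{w\in I_1\times\dots\times I_s}f(h(b)+Lw).\tag{2}$$
Here each $I_j$ is $\mathbb N$ or $\mathbb Z$, $h$ is affine, and $L$ is a fixed lower triangular matrix with positive diagonal.

Indeed, after such case distinctions on $(b,y_1,\dots,y_{s-1})$, the allowed values of $y_s$ form disjoint segments of arithmetic progressions with affine endpoints. Each segment is a signed sum of at most two progressions indexed by $\mathbb N$ or $\mathbb Z$. Summing $f$ over one progression gives a Schwartz function of $y_1,\dots,y_{s-1}$, so induction proves the claim. Let $\Delta$ be a common multiple of the moduli that arise for $Ay\le b$, over all orders of the variables.

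*Expanding (2).* Let $f$ be the product of the approximations (1), to high order. The matrix $L'_{jk}=L_{jk}\sigma_k/\sigma_j$ is bounded and triangular with a fixed diagonal, so its inverse is bounded too. Then (2) becomes
$$\prod_j\sigma_j^{-1}\sum_{t_j\in\gamma_j+I_j/\sigma_j}F(t),\qquad F(t)=e^{-|L't|^2/2}\,Q(t).$$
The vector $\gamma$ is expandable, and the polynomial $Q$ has bounded expandable coefficients.

By Fact 7, each $\gamma_j$ is bounded or has absolute value at least $n^c$. Suppose $I_j=\mathbb N$. If $\gamma_j\ge n^c$, the sum is negligible. If $\gamma_j\le-n^c$, we may replace $I_j$ by $\mathbb Z$.

Now apply the Euler–Maclaurin formula in each coordinate. Up to $O(n^{-C})$, it gives a polynomial in the $\sigma_j^{-1}$. Its coefficients are integrals of derivatives of $F$ over $\{t:t_j\ge\gamma_j\text{ whenever }I_j=\mathbb N\}$. These integrals are analytic in $L'$, in the remaining bounded $\gamma_j$, and in the coefficients of $Q$. They are therefore expandable. ∎

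## 5 Exploring a random graph

Fix a $K^\#_g$-formula $\varphi$. List its inequalities as $\chi_1,\dots,\chi_m$, each after those nested in it. The *$t$-class* of a vertex consists of its valuation and the truth values of $\chi_1,\dots,\chi_t$.

At a vertex $v$, $\chi_{t+1}$ is a linear inequality in the sizes of the $t$-classes and the numbers of neighbours of $v$ in them. Only its constant term depends on the $t$-class of $v$. *Stage $t$* of the exploration starts with the $t$-classes known and reveals $\chi_{t+1}$.

### 5.1 Positions and moves

**Definition 10.** A *position* consists of a set of *named* vertices and a partition of the other vertices into *cells* $V_1,\dots,V_r$, each inside one $t$-class. It records the known truth values and all edges at named vertices. A named vertex is adjacent to all or none of each cell. Each cell also has a constraint $K_i=\{y\in\mathbb Z^r:A_iy\le b_i\}$.

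Put $N_i=|V_i|$, $d_j(v)=d_{V_j}(v)$ and $d(v)=(d_1(v),\dots,d_r(v))$. The *law* $\mathbf P$ of the position is that of independent edges of probability $p$ between unnamed vertices, conditioned on $d(v)\in K_i$ for all $i$ and all $v\in V_i$.

We use three moves. In them, $H$ is the half-space of degree vectors on which $\chi_{t+1}$ holds in $V_i$, or its complement.

- **Split.** Reveal which $v\in V_i$ have $d(v)\in H$. The two parts become cells, with constraints $K_i\cap H$ and $K_i\setminus H$.
- **Toss.** Divide $V_i$ in two by independent fair coins.
- **Extract.** Reveal which $v\in V_i$ have $d(v)\in H$, and abort if there are two or more. Otherwise replace $K_i$ by $K_i\setminus H$. If there is one such vertex $x$, name it and divide every cell by adjacency to $x$.

Constraints are then rewritten in the new coordinates. The old $d_j(v)$ is the sum of the degrees into the parts of $V_j$, plus $1$ if $x\in V_j$ and $v\sim x$. Given all that has been revealed, the graph has exactly the law of the new position.

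After repeated columns are deleted, the matrices of $K_i$ and $K_i\cap H$ belong to a finite set depending only on $\varphi$. Choose $\Delta$ that satisfies Lemma 9 for all of them and is divisible by all their nonzero minors. Put $M_t=\Delta^{m-t}$.

During stage $t$ we record the sizes of the $t$-classes modulo $M_t$, and the sizes of the cells modulo $M'=M_{t+1}$. The right-hand sides of the constraints are integer affine functions of the class sizes, so they are fixed modulo $M'\Delta$.

If $\varphi$ is unmixed, we take all $M_t=1$. Moves will be made only for inequalities with a $\#$-term, and their right-hand sides are then constants.

### 5.2 The invariant

A *chart* fixes the recorded residues and all data of a position except the cell sizes, up to renaming vertices. It gives the sizes $N_i$, and numbers $\tau_{ij}$ called *tilts*, as Puiseux polynomials on a set $U$. Its points are the pairs $(n,z)$ that describe a position on $n$ vertices with these residues. Put
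$$p_{ij}=p+\tau_{ij},\qquad\rho_{ij}=p+\tau_{ij}+\tau_{ji},\qquad N_{ij}=N_i(N_j-\delta_{ij}).$$

We model the adjacency row of a vertex of $V_i$ by independent bits, with $N_j-\delta_{ij}$ bits of mean $p_{ij}$ for each cell $V_j$. Let $y_j$ be the sum of these bits, and $\hat y_j=(y_j-N_jp_{ij})/\sqrt{N_j}$. Write $\beta_i$ for the law of the row, and $\nu_i$ for that law conditioned on $y\in K_i$.

The *table* is the family $(d(v))_v$ over the unnamed vertices. Define
$$S_{ij}=\sum_{v\in V_i}d_j(v),\qquad T_{ij}=\frac{S_{ij}-N_{ij}\rho_{ij}}{\sqrt{N_{ij}}}.$$

**Definition 11.** A sequence of points of a chart, with $n\to\infty$, is *good* if the following hold.

- **(G1)** $N_i\ge n^c$, $\ \tau_{ij}=\tilde O(N_i^{-1/2})$ and $\beta_i(K_i)\ge n^{-C}$.
- **(G2)** Under $\nu_i$, a bit for $V_j$ has mean $\rho_{ij}+\tilde O((N_iN_j)^{-1/2})$.
- **(G3)** Whp under $\mathbf P$, $T=\tilde O(1)$ and $\hat d(v)=\tilde O(1)$ for all $v$.
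- **(G4)** Each $j$ has a fixed vector $g_j$, equal to $e_j$ or to $e_j-e_{\pi(j)}$, where $\pi(j)<j$ and $N_j=O(N_{\pi(j)})$. For all $i\le j$ and all integers $h=o(\sqrt{N_j})$, we have $\nu_i(y+hg_j\notin K_i)\to0$.

Condition (G4) leaves some freedom in the degrees even when the constraints contain equalities. Cells are numbered in order of creation, and a cell is not tightly constrained in directions created with or after it.

**Example 12.** Split an unlabelled graph according to whether degrees exceed $pn$. A vertex of the upper cell has an excess density of order $n^{-1/2}$. Every other vertex is therefore more likely to be adjacent to that cell, and the tilts record this. They play the role of the Onsager reaction term in mean-field theory.

For the rest of this section, fix a good sequence with $z\to z_0$ generic.

By (G1) and Chernoff's bound, $\nu_i(|\hat y|>\log n)$ is negligible, and all moments of $\hat y$ are $\tilde O(1)$. Fixing finitely many bits only changes numbers of trials and shifts $b_i$ by a constant. So Lemma 9, applied after merging equal columns, shows that these moments are expandable, also with a factor $1_H$. By Fact 7, all moments of $\hat y$ under $\nu_i$ converge.

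### 5.3 The law of the table

**Fact 13.** *Let $i\le j$. Suppose the law of $y$ is within $o(1)$ in total variation of $\nu_i$, or of $\nu_i$ conditioned on a half-space whose probability is bounded below. Then its characteristic function $\Phi$ satisfies*
$$|\Phi(\theta)|\le\exp\big(-c\min(1,N_j\|\theta\cdot g_j\|^2)\big).$$

*Proof.* For $h=o(\sqrt{N_j})$ and bounded $\hat y$, we have $\beta_i(y+hg_j)/\beta_i(y)\to1$. By tightness and (G4), the shift by $hg_j$ changes $\nu_i$ by $o(1)$ in total variation. A half-space and its translate are nested, so their symmetric difference has probability $o(1)$. Hence the same invariance holds for all the laws in the statement.

By a diagonal argument, all shifts with $|h|\le c\sqrt{N_j}$ change the law by at most $1/4$. Thus $|\Phi(\theta)|\,|1-e^{\mathrm ih\theta\cdot g_j}|\le1/2$. If $\|\theta\cdot g_j\|\ge C/\sqrt{N_j}$, a suitable $h$ gives $|\Phi(\theta)|\le1/2$. For smaller nonzero values, apply this to $k\theta$ with $k=\lceil C/(\sqrt{N_j}\|\theta\cdot g_j\|)\rceil$, and use $1-|\Phi(k\theta)|^2\le k^2(1-|\Phi(\theta)|^2)$. ∎

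Let $\mathcal S$ be the event that the matrix $S$ is symmetric with even diagonal. Put $DT=(T_{ij}-T_{ji})_{i<j}$.

**Fact 14.** *Let the rows of the table be independent. In each $V_i$, let boundedly many rows be fixed, with $\hat y=\tilde O(1)$. Let the others have a common law within $o(1)$ of $\nu_i$, with bounded moments of $\hat y$. If the mean and covariance of $DT$ converge, then the limiting covariance is nonsingular and*
$$\Pr(\mathcal S)\sim2^{-r}\gamma(0)\prod_{i<j}N_{ij}^{-1/2},$$
*where $\gamma$ is the limiting Gaussian density of $DT$.*

*Proof.* The indicator of $\mathcal S$ is the average of $e^{\mathrm i\theta\cdot S}$ over the matrices with $\theta_{ij}=-\theta_{ji}\in[-\pi,\pi]$ for $i<j$ and $\theta_{ii}\in\{0,\pi\}$. Let $\theta_i$ be row $i$ of $\theta$, and put
$$\Theta=\max_{i\le j}\sqrt{N_iN_j}\,\|\theta_i\cdot g_j\|.$$
The product $\theta_i\cdot g_j$ is $\theta_{ij}$ or $\theta_{ij}-\theta_{i\pi(j)}$. Since $N_j=O(N_{\pi(j)})$, induction on $i+j$ gives $\sqrt{N_iN_j}\,\|\theta_{ij}\|=O(\Theta)$ for all $i,j$. Fact 13 now yields
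$$|\mathbb Ee^{\mathrm i\theta\cdot S}|\le\exp\Big(-c\sum_{i\le j}N_iN_j\|\theta_{ij}\|^2\Big)+e^{-n^c}.\tag{3}$$
So the terms with some $\theta_{ii}=\pi$ are negligible. In the remaining term, rescale $\theta_{ij}$ by $\sqrt{N_{ij}}$. Lyapunov's central limit theorem gives pointwise convergence, and (3) gives both domination and nonsingularity. ∎

Let $\mathbf Q$ be the law of independent rows distributed as $\nu_i$ on $V_i$. For $\xi\in\mathbb R^{r\times r}$, let $\mathbf Q_\xi$ be the probability measure proportional to $e^{\xi\cdot T}\mathbf Q$. Its rows are still independent.

**Lemma 15.**

1. *On the tables satisfying the bounds of (G3), $\mathbf P\le e^{\tilde O(1)}\mathbf Q$.*
2. *The law of the table is within $o(1)$ in total variation of a mixture of the laws $\mathbf Q_\xi(\cdot\mid\mathcal S)$, where $\xi$ has a fixed Gaussian distribution.*

*Proof.* Let $\bar T$ and $\Sigma$ be the mean and covariance of $T$ under $\mathbf Q$. They converge, by (G2) and Fact 7.

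*Tilting.* For $\xi=\tilde O(1)$, tilting multiplies the law of a row of $V_i$ by $1+\tilde O(N_i^{-1/2})$ outside a negligible set. Taylor expansion gives
$$\log\mathbb E_{\mathbf Q}e^{\xi\cdot T}=\xi\cdot\bar T+\tfrac12\xi\cdot\Sigma\xi+o(1).$$
Under $\mathbf Q_\xi$, the mean of $T$ is $\bar T+\Sigma\xi+o(1)$ and its covariance is $\Sigma+o(1)$.

Put $\xi^*=\xi-D^\top(D\Sigma D^\top)^{-1}D(\bar T+\Sigma\xi)$. Then $\xi^*\cdot T=\xi\cdot T$ on $\mathcal S$, and $DT$ has mean $o(1)$ under $\mathbf Q_{\xi^*}$. By Fact 14,
$$\mathbb E_{\mathbf Q}[e^{\xi\cdot T}1_{\mathcal S}]=a_n\exp\big(\xi^*\cdot\bar T+\tfrac12\xi^*\cdot\Sigma\xi^*+o(1)\big),\tag{4}$$
where $a_n\ge n^{-C}$ does not depend on $\xi$. This holds for every sequence $\xi=\tilde O(1)$, hence uniformly in each such range.

*Enumeration.* For a large power $L$ of $\log n$, let $\mathcal R$ be the set of tables with $|T|\le L$ and all $|\hat d(v)|\le L$. Lemma 4 applies to all blocks of a table in $\mathcal R\cap\mathcal S$; Fact 7 gives the condition on their sizes. Put $h(\lambda)=\lambda\log\lambda+(1-\lambda)\log(1-\lambda)$. Up to a constant and $o(1)$, the value of $\log(\mathbf P/\mathbf Q)$ at such a table is
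$$\Gamma+\frac12\sum_{i,j}\Big(N_{ij}\,h(S_{ij}/N_{ij})+S_{ij}\big(h'(p)-h'(p_{ij})-h'(p_{ji})\big)\Big).$$
Here $\Gamma=\tilde O(1)$ collects the terms in $\eta$. Expanding $h$ at $\rho_{ij}$, we get on $\mathcal R$
$$\mathbf P=c_n\exp\big(\ell\cdot T+\tfrac\kappa2|T|^2+\Gamma+o(1)\big)\,1_{\mathcal S}\,\mathbf Q,\tag{5}$$
where $\kappa=1/(2p(1-p))$ and
$$\ell_{ij}=\tfrac12\sqrt{N_{ij}}\,\big(h'(\rho_{ij})+h'(p)-h'(p_{ij})-h'(p_{ji})\big)=O\big(\sqrt{N_{ij}}\,|\tau_{ij}\tau_{ji}|\big)=\tilde O(1).$$
So $\ell$ converges. Since $\mathbf Q(\mathcal R\cap\mathcal S)\ge n^{-C}$, we have $c_n\le e^{\tilde O(1)}$. This proves part 1.

Let $\mathcal R'\subseteq\mathcal R$ also require that, in each cell, the empirical variance of each $\hat d_j$ is within $n^{-c}$ of its value under $\nu_i$. For small $c$, Hoeffding's inequality gives $\mathbf Q(\mathcal R\setminus\mathcal R')\le e^{-n^c}$. Hence $\mathbf P(\mathcal R')\to1$. On $\mathcal R'$, $\Gamma$ is constant up to $o(1)$.

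*Removing the quadratic term.* We use the Hubbard–Stratonovich transformation. Given the table, draw $\xi$ from the Gaussian law with mean $\ell+\kappa T$ and covariance $\kappa I$. By (G3), whp $|\xi|\le L_0$ for some power $L_0$ of $\log n$. Take $L$ so large that the complement of $\mathcal R'$ is negligible under $\mathbf Q_{\xi^*}$ whenever $|\xi|\le4L_0$.

By (5), the joint density of the table and $\xi$ on $\mathcal R'$ is proportional to
$$(1+o(1))\,e^{-|\xi-\ell|^2/2\kappa}\,e^{\xi\cdot T}\,1_{\mathcal S}\,\mathbf Q.$$
So, given $\xi$ with $|\xi|\le4L_0$, the table has law $\mathbf Q_\xi(\cdot\mid\mathcal S)$ up to $o(1)$. By (4), the density of $\xi$ on this range, restricted to the event $\mathcal R'$, is proportional to $(1+o(1))e^{\Psi(\xi)}$. Here $\Psi$ is a quadratic polynomial with bounded expandable coefficients.

It remains to show that the limiting Hessian of $\Psi$ is negative definite. Otherwise there are unit vectors $e$ with $\partial_e^2\Psi\ge-n^{-c}$. This is clear if the limit has a positive eigenvalue, and follows from Fact 7 applied to the determinant if the limit is singular. Then
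$$e^{\Psi(\xi+3L_0e)}+e^{\Psi(\xi-3L_0e)}\ge(2-o(1))\,e^{\Psi(\xi)}.$$
The ball $|\xi|\le L_0$ has probability $1-o(1)$. Its two disjoint translates would have total probability at least $2-o(1)$, which is impossible. So $\xi$ converges in total variation to a Gaussian. ∎

### 5.4 The outcome of a move

Let $q=\nu_i(H)$, and let $N_H$ be the number of $v\in V_i$ with $d(v)\in H$. By Fact 7, either $N_iq\asymp n^\alpha$ with $\alpha>0$, or $N_iq$ converges.

**Lemma 16.**

1. *Suppose $q\le2/3$ and $N_iq\asymp n^\alpha$ with $\alpha>0$. Take a Puiseux polynomial $F=N_iq+O(1)$ and write $N_H=F+n^{\alpha/2}W$. Then $(W,\,N_H\bmod M')$ converges in law to a nondegenerate Gaussian and an independent uniform residue.*
2. *Suppose $N_iq$ converges. Then $N_H$ converges to the Poisson law with that limit as its mean. If the limit is positive and we condition on $N_H=1$, the row in $H$ has law $\nu_i(\cdot\mid H)$ up to $o(1)$.*

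*Proof.* By Lemma 15, it suffices to work under $\mathbf Q_\xi(\cdot\mid\mathcal S)$ for a fixed $\xi$.

(1) Under $\mathbf Q_\xi$, the mean of $W$ is $\operatorname{Cov}_{\mathbf Q}(W,\xi\cdot T)+o(1)$, and the covariance of $(T,W)$ is within $o(1)$ of its value under $\mathbf Q$. These quantities under $\mathbf Q$ are bounded and expandable. So $(T,W)$ has a Gaussian limit by Lyapunov's theorem.

Repeat the proof of Fact 14 with the extra factor $e^{\mathrm itW+2\pi\mathrm ikN_H/M'}$. A row lies outside $H$ with probability at least $1/3-o(1)$, and Fact 13 applies to its law there. So (3) holds uniformly in $t$ and $k$. As $W$ has positive limiting variance, the limit of $(DT,W)$ is nondegenerate.

If $k\not\equiv0\pmod{M'}$ and the rescaled $\theta$ and $t$ are fixed, the phases of rows inside and outside $H$ differ by $2\pi k/M'+o(1)$, outside a negligible set. The characteristic function of a row is then at most $1-cq$ in modulus, and the product over the rows tends to $0$. Dominated convergence gives the claim.

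(2) The claim holds under $\mathbf Q_\xi$. Condition on a bounded set of rows lying in $H$, with given values satisfying $|\hat y|\le\log n$, and on all other rows of $V_i$ lying outside $H$. This changes the mean of $T$ by $\tilde O(N_i^{-1/2})$ and its covariance by $o(1)$. By Fact 14, it changes the probability of $\mathcal S$ by a factor $1+o(1)$. Bayes' rule finishes the proof. ∎

We use Split only in case 1 and Extract only in case 2. For Toss, the size of a part is binomial and satisfies the conclusion of case 1.

After an extraction, the new cell sizes are the coordinates of $d(x)$ and their complements. These may satisfy exact linear relations, which we now separate from the free fluctuations.

**Lemma 17.** *Suppose $q\ge n^{-C}$, let $y$ have law $\nu_i(\cdot\mid H)$, and let $\varepsilon>0$. Up to probability $\varepsilon$, the values of $y$ fall into finitely many cases whose probabilities converge. In each case:*

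- *$\hat y$ is bounded and $y\bmod M'$ is fixed;*
- *$y=F(n,z,W)$ for a vector $F$ of Puiseux polynomials;*
- *$W$ has an absolutely continuous limit law, possibly in dimension zero.*

*The same cases and maps $F$ serve on a neighbourhood of $z_0$.*

*Proof.* The second moment of $\hat y$ is $\tilde O(1)$ and expandable, hence bounded. Let $N_j\asymp n^{\alpha_j}$. Up to probability $\varepsilon$, $y$ lies in the polytope $\Pi$ defined by the constraints $Ay\le b$ of $K_i\cap H$ and by $|y_j-N_jp_{ij}|\le Cn^{\alpha_j/2}$. Take $C$ so large that $\Pi$ also meets the box of half this size. Near $z_0$, the vertices of $\Pi$ are Puiseux polynomials.

The largest slack of each constraint on $\Pi$ is bounded or at least $n^c$. Let $I$ index the constraints of the first kind; no box constraint is among them. Distinguish cases by the slack vector $s=b_I-A_Iy$, which takes boundedly many nonnegative integer values.

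The centroid of the vertices of $\Pi$ has slack at least $n^c$ outside $I$. It lies within $O(1)$ of the affine space $\{A_Iy=b_I-s\}$, if that space is nonempty. So the corresponding slice of $\Pi$ contains a ball of radius $n^c$ of that space.

Choose vertices $v_0,\dots,v_k$ of the slice spanning a simplex of largest volume, and write $y=v_0+\sum_lW_l(v_l-v_0)$. In these coordinates, the slice contains the standard simplex and lies in $[-1,1]^k$. Its vertices converge by Fact 7. Because of the ball, the mesh of the lattice $\Lambda=\mathbb Z^r\cap\ker A_I$ tends to zero.

The vector $\hat y$ is an affine function of $W$ with bounded, hence convergent, coefficients. By (1), $\beta_i(y)\prod_j\sqrt{N_j}$ converges uniformly to a positive continuous function of $W$. Riemann sums show that, in a slice with integer points, $W$ has an absolutely continuous limit and $y$ is equidistributed modulo $M'\Lambda$, independently of $W$. The relative weights of the slices converge, since the simplex volumes are Puiseux polynomials.

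It remains to check that the available residues do not depend on the point. Real solvability of $A_Iy=b_I-s$ is constant near $z_0$ for large $n$. The right-hand sides at two points are congruent modulo $M'\Delta$. If both systems are solvable over $\mathbb R$, Cramer's rule shows that the right-hand sides differ by $A_I(M'u)$ with $u$ integral. So the two systems have the same integer solutions modulo $M'$. ∎

After every move, the new sizes are thus exactly Puiseux polynomials in $(n,z,W)$.

### 5.5 Moves preserve the invariant

**Lemma 18.** *After a move that does not abort, there are new tilts, given by Puiseux polynomials in $(n,z)$ near $z_0$, with the following properties. Conditions (G1), (G2) and (G4) hold along every sequence of outcomes with fixed discrete data and bounded $W$. The probability of obtaining such an outcome and violating the new bounds (G3) is $o(1)$.*

*Proof.* Primes denote new data. Throughout, $a$ is a new cell inside the old cell $i$, and $b$ is a new cell inside the old cell $j$. Let $V_j^\circ$ be $V_j$ without the newly named vertex $x$, if there is one.

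In the row model $\nu_i$, with a fair coin added, membership in $a$ is an event $E_a$. It specifies a side of $H$, the coin, or the bit for $x$, as the move requires. Put $q_a=\nu_i(E_a)$. Then
$$N_iq_a\ge n^c,\qquad N_a'=N_iq_a+\tilde O(\sqrt{N_iq_a}),\qquad\sum_{a\subseteq i}q_a=1-O(1/N_i).\tag{6}$$
This is immediate unless a vertex $x\in V_l$ is named. In that case, $d_i(x)=N_ip_{li}+O(\sqrt{N_i})$. By (G2), the bit for $x$ has mean $\rho_{il}+\tilde O(N_i^{-1/2})=p_{li}+\tilde O(N_i^{-1/2})$, which gives (6).

*The new tilts.* Let $p_{ij}+u_{aj}$ be the mean of a bit for $V_j^\circ$ under $\nu_i(\cdot\mid E_a)$. The number $u_{aj}$ is expandable. It is $\tilde O(N_j^{-1/2})$, because these bits are exchangeable and we condition on an event of $\beta_i$-probability at least $n^{-C}$. Choose Puiseux polynomials
$$\tau'_{ba}=u_{aj}+O(n^{-2}).$$
By (G2), $\sum_{a\subseteq i}q_au_{aj}=\tau_{ji}+\tilde O((N_iN_j)^{-1/2})$. With (6), this gives
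$$\sum_{a\subseteq i}N_a'u_{aj}=N_i\tau_{ji}+\tilde O\big(\sqrt{N_i/N_j}\big).\tag{7}$$

*Condition (G1).* Let $B_j$ be the sum of the bits for $V_j^\circ$. From $\beta_i$ to $\beta'_a$, the parameter of each bit changes by $\tilde O(N_i^{-1/2})$. By (7) with $i$ and $j$ exchanged, the mean of $B_j$ changes by only $\tilde O(\sqrt{N_j/N_i})$. By Fact 8, the two laws of $(B_j)_j$ agree up to a factor $1+\tilde O(N_i^{-1/2})$ and an arbitrarily small polynomial error.

The new constraint $K'_a$ depends only on $(B_j)_j$. Conditioning the old law of this vector on $K'_a$ gives its law under $\nu_i(\cdot\mid E_a)$. Hence $\beta'_a(K'_a)\ge n^{-C}$, which completes (G1). Moreover:

$(*)$ the laws of $(B_j)_j$ under $\nu'_a$ and under $\nu_i(\cdot\mid E_a)$ agree with the same precision.

*Condition (G2).* Call the mean of a bit under $\nu'_a$ minus its mean under $\beta'_a$ its *bias*. By $(*)$, the average bias over $V_j^\circ$ is $u_{aj}+\tilde O((N_iN_j)^{-1/2})$.

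For two bits $X_1,X_2$ for $V_j^\circ$, with parameters $p_1,p_2$, the symmetry of $K'_a$ gives
$$\mathbb E_{\nu'_a}(X_1-X_2)=(p_1-p_2)\,\frac{\beta'_a(K'_a\mid X_1=1,X_2=0)}{\beta'_a(K'_a)}.$$
The fraction is $1+\tilde O(N_j^{-1/2})$ by Fact 8, and $p_1-p_2=\tilde O(N_i^{-1/2})$. So all these biases agree up to $\tilde O((N_iN_j)^{-1/2})$. A bit for $V'_b$ therefore has mean $p+u_{bi}+u_{aj}$ up to that error. This is (G2).

*Condition (G4).* In each old cell, choose a part with $q_a$ bounded below, and let it keep the old index. The other parts receive new indices, and $\pi$ sends each of them to its chosen sibling.

For a new index $j$, the vector $g_j=e_j-e_{\pi(j)}$ preserves all the sums $B_l$, hence all constraints. For old indices $i\le j$, use $(*)$ and $\nu_i(\cdot\mid E_a)=O(\nu_i)$. Under $\nu_i$, the shift leaves $K_i$ with probability $o(1)$ by (G4), and crosses the boundary of $H$ with probability $o(1)$ by the proof of Fact 13.

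*Condition (G3).* Put $w(y)=y_j-\mathbb E_{\nu_i}[y_j\mid E_a]$ and $\psi(y)=\nu_i(E_a\mid y)$. Whp,
$$\sum_{v\in V'_a}w(d(v))=\sum_{v\in V_i}w(d(v))\,\psi(d(v))+\tilde O\big(\sqrt{N'_aN_j}\big).$$
If membership in $a$ is determined by $d(v)$, there is no error. For Toss, use Hoeffding's inequality. If $x\in V_l$ is named, condition on the table, apply Lemma 5(1) with $R=V_l$, $C=V_i$ and $u=x$, and average over $u'$. In the last two cases $N'_a\asymp N_i$.

Under $\mathbf Q$, the sum on the right has independent centred terms. After truncation they are $\tilde O(\sqrt{N_j})$, with total variance $\tilde O(N_iq_aN_j)$. Bernstein's inequality bounds the sum by $\tilde O(\sqrt{N'_aN_j})$, with a failure probability small enough to absorb the factor in Lemma 15(1). Thus whp
$$\operatorname{dens}(V'_a,V_j^\circ)=p_{ij}+u_{aj}+\tilde O((N'_aN_j)^{-1/2}).$$
The old (G3) gives $\operatorname{dens}(V_i^\circ,V_j^\circ)=\rho_{ij}+\tilde O((N_iN_j)^{-1/2})$.

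Now condition on the table, the coins and the neighbourhood of $x$. The new cells are fixed, and the blocks on the sets $V_i^\circ$ are uniform with flat degree sequences. By Lemma 5(3), up to $\tilde O((N'_aN'_b)^{-1/2})$,
$$\operatorname{dens}(V'_a,V'_b)=(p_{ij}+u_{aj})+(p_{ji}+u_{bi})-\rho_{ij}=p+u_{aj}+u_{bi}.$$
This is the bound on $T'$. It also shows that the average degree from $V'_a$ into $V'_b$ is $N'_bp'_{ab}+\tilde O(\sqrt{N'_b})$. Lemma 5(2) extends this to every vertex of $V'_a$. ∎

## 6 Theoretical results at infinity

### 6.1 Counterexamples for convergence

**Proposition 19.** *For $p=1/2$, the probability of $\#_g(2\#\top=\#_g\top)\ge1$ is $0$ for odd $n$ and tends to $1$ for even $n$.*

*Proof.* The formula says that some vertex has degree $n/2$. For even $n$, the expected number of such vertices is $\Theta(\sqrt n)$. Conditioning on one edge changes the probability at either end by a factor $1+o(1)$. Chebyshev's inequality applies. ∎

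*Proof of Theorem 2.* Let $x\preceq z$ stand for $\#y.E(x,y)\le\#y.E(z,y)$, and put
$$\psi(x)=\exists y\,\forall z\,(x\preceq z\to E(y,z)).$$
This uses three variables, since $y$ is rebound inside $\preceq$. Let $k^*$ be the number of vertices satisfying $\psi$, and let $k_n=\lfloor\log_{1/p}n\rfloor$.

Whp the $2k_n$ largest degrees differ pairwise by at least $3$, and all are $pn+\omega(\sqrt n)$ [7, Ch. 3]. On this event, for $k<2k_n$, we have $k^*\ge k$ exactly when the $k$ vertices of largest degree have a common neighbour.

Fix $k=k_n+O(1)$. Let $X$ count these common neighbours if the gap after the $k$-th degree is at least $3$, and put $X=0$ otherwise. Deleting one or two counted vertices does not change the set of the top $k$ vertices. Hence $\mathbb EX\le np^k$ and $\mathbb EX(X-1)\le(np^k)^2$.

Conversely, expose the graph without a vertex $y$. Whp it has the degree properties above. Then, with probability $(1-o(1))p^k$, the vertex $y$ is adjacent to the top $k$ vertices and has degree below the $(k+1)$-th, in which case it is counted. So $\mathbb EX\sim np^k$. By the inequalities of Markov and Chebyshev, there is a constant $w$ such that $|k^*-k_n|\le w$ with probability at least $0.9$ for large $n$.

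Put $l=4w+2$ and consider the sentence
$$\bigvee_{j=0}^{2w}\exists x\,\big(l\cdot\#z.(x\preceq z)+j=\#z.\psi(z)\big).$$
When the degree properties hold and $|k^*-k_n|\le w$, it says that $k^*\bmod l\in[0,2w]$. Its probability is at least $0.9-o(1)$ when $k_n\equiv w\pmod l$, and at most $0.1+o(1)$ when $k_n\equiv3w+1\pmod l$. Each condition holds on arbitrarily long intervals of values of $n$. ∎

### 6.2 The convergence law

By Proposition 3, it suffices to treat the $K^\#_g$-formula $\varphi$ of Section 5. Restrict $n$ to a residue class modulo $M=M_0$. Recall that $M_0=1$ if $\varphi$ is unmixed.

**Definition 20.** A *thread* is a chart together with random points $(n,Z_n)$, each taking finitely many values, such that:

- $Z_n$ converges in law to an absolutely continuous variable $Z$ in $U$;
- every sequence of possible values that converges to a generic point is good, with one fixed power of $\log n$.

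We may *cut* a thread. That is, we discard arbitrarily small probability and condition on finitely many small disjoint cubes in $U$. This gives threads with convergent weights. On each of them, any prescribed finite list of signs, leading exponents and Puiseux approximations is fixed.

**Fact 21.** *Apply a move to a thread. Apart from aborts and an event of arbitrarily small probability, the new position is a finite mixture of threads with convergent weights.*

*Proof.* Cut the thread so that the Puiseux polynomials and cases in Lemmas 16–18 are fixed. By Skorokhod's representation theorem, assume $Z_n\to Z$ almost surely. Almost every realization is then a good sequence with a generic limit.

Along it, Lemmas 16 and 17 show that the joint conditional law of the discrete outcome and $W$ converges, with an absolutely continuous limit in $W$. By bounded convergence, the probability of each discrete outcome converges, and so does the law of $(Z_n,W)$ on it. The limit is absolutely continuous, because almost every section of a null set is null. Discard the outcomes whose limiting weight is zero.

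By Lemma 18 and the tightness of $W$, the new bounds (G3) fail with overall probability $\epsilon_n\to0$. Discard the new positions under whose law they fail with probability greater than $\sqrt{\epsilon_n}$. By Markov's inequality, this costs at most $\sqrt{\epsilon_n}$. The remaining positions satisfy (G3), and Lemma 18 gives the other conditions. ∎

*Proof of Theorem 1.* We prove the following by induction on $t$. For every $\varepsilon>0$, outside an event of probability at most $\varepsilon+o(1)$, the position at the start of stage $t$ is a finite mixture of threads with convergent weights. All discarded events are determined by the information revealed, so discarding does not affect the law of a retained position.

*Start.* The cells are the valuations of positive probability. Write the size of each but the last as its mean plus $\sqrt n\,z_i$. The local limit theorem for the multinomial law gives joint convergence of $z$ and the residues modulo $M_0$. Take no constraints, $\tau=0$ and $g_j=e_j$. Goodness follows from Chernoff's bound.

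*Stage $t$.* At a named vertex, the truth of $\chi_{t+1}$ is the sign of a Puiseux polynomial, so cutting determines it. If $\chi_{t+1}$ has no $\#$-term, the same holds in every cell and the stage is complete. Otherwise we proceed in two phases.

In the first phase, visit each cell present at the start of the stage. After cutting, choose the side $H$ of $\chi_{t+1}$ with $q\le2/3$. If $N_iq$ is unbounded, apply Split. Otherwise mark the cell as *pending* and call its vertices with $d(v)\in H$ *exceptional*, without revealing them. Parts of pending cells remain pending.

By Lemma 16(2), the total number of exceptional vertices is tight. Choose $k$ such that it exceeds $k$ with probability at most $\varepsilon$.

In the second phase, use Toss to divide each pending cell into $2^s$ cells, where $k^22^{-s}\le\varepsilon$. Outside probability $2\varepsilon$, there are at most $k$ exceptional vertices and no two share a cell.

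As long as there is a pending cell, apply Extract to it, with $H$ its exceptional side. Its remaining vertices are then no longer pending. We also abort if $N_iq$ has become unbounded for this cell, or if more than $k$ vertices are named in this stage. In the former case, Lemma 16, applied to $H$ or to its complement, shows that the cell contains two exceptional vertices whp. So aborts have total probability at most $2\varepsilon+o(1)$.

Each extraction removes one pending cell, and each of the at most $k$ namings at most doubles their number. The number of moves is therefore bounded independently of $n$. Fact 21 applies to each move, with arbitrarily small total loss. At the end, $\chi_{t+1}$ is known at every vertex, and the sizes of the $(t+1)$-classes are fixed modulo $M_{t+1}$. Since $\varepsilon$ was arbitrary, the induction step follows.

*End.* After the last stage, the set defined by $\varphi$ is a fixed union of cells and named vertices on each thread. Its size divided by $n$ is a bounded Puiseux polynomial in $(n,Z_n)$, so it converges in law by Fact 7.

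Hence, for every continuous $f:[0,1]\to[0,1]$, the expectation of $f$ at the fraction of vertices satisfying $\varphi$ is within $\varepsilon+o(1)$ of a convergent sequence. As $\varepsilon$ is arbitrary, it converges. For $f(x)=x$, this expectation is $\mu_n(\varphi)$ by symmetry. ∎

## 7 Open problems

- Does Theorem 1 hold for $p=n^{-\alpha}$? Some blocks then have bounded degrees, which Lemma 4 does not cover.
- Does it extend to two-variable logic over several binary relations, directed or not? Our method would need an edge-coloured version of Lemma 4.
- What happens with two variables if one inequality may count the neighbours of both $x$ and $y$? This logic lies between those of Theorems 1 and 2.
- For which fragments can the limit be approximated effectively? Our proof distinguishes zero from nonzero analytic coefficients, and gives no rate of convergence.

## Appendix A. Lemma 4 for unbalanced blocks

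We use the saddle-point method, as in [8, 18]. Assume $a\le n^{-c}b$. Put $\varsigma=\lambda(1-\lambda)$ and $\delta_u=s_u-\lambda b$ for $u\in R$.

Give each $v\in C$ an independent uniform $s_v$-subset of $R$, with indicator vector $X_v$. We need the probability $P$ that $\sum_vX_v=(s_u)_{u\in R}$. Put
$$\Phi_v(w)=\mathbb Ee^{w\cdot X_v},\qquad\Phi=\prod_v\Phi_v,\qquad\mathcal H=\Big\{w\in\mathbb R^a:\sum_uw_u=0\Big\}.$$

**Expansion.** The function $\Phi_v$ is a normalized elementary symmetric polynomial in the numbers $e^{w_u}$. By the Gauss–Lucas theorem, applied to $\zeta\mapsto\prod_u(\zeta+e^{w_u})$, it has no zero with $\|w\|_\infty\le1$. There $\operatorname{Re}\log\Phi_v\le a$. By the Borel–Carathéodory inequality, the Taylor remainder of $\log\Phi_v$ after degree three is $O(a\|w\|_\infty^4)$ for $\|w\|_\infty\le1/2$.

For complex $w$ with sum zero and $\|w\|_\infty=\tilde O(b^{-1/2})$, the moments of sampling without replacement therefore give
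$$\log\Phi(w)=\frac{\kappa_2}2\sum_uw_u^2+\frac{\kappa_3}6\sum_uw_u^3+\tilde O(a/b),$$
where
$$\kappa_2=\sum_v\frac{s_v(a-s_v)}{a(a-1)}=b\varsigma\,\frac{a-\eta_C}{a-1},$$
$$\kappa_3=\sum_v\frac{s_v(a-s_v)(a-2s_v)}{a(a-1)(a-2)}=b\varsigma(1-2\lambda)+\tilde O(b/a).$$

Apply Fourier inversion on $w=\alpha+\mathrm i\theta$, with $\alpha=\delta/\kappa_2$. The integrand is invariant along the diagonal of the torus. Let $\varrho^2=La/b$ for a large power $L$ of $\log n$. The tube of radius $\varrho$ around the diagonal contributes
$$\sqrt a\,(2\pi)^{-(a-1)}\int_{\theta\in\mathcal H,\ |\theta|\le\varrho}\Phi(w)e^{-w\cdot\delta}\,d\theta.$$

**The box $\|\theta\|_\infty\le b^{-1/2}\log n$.** Here the integrand is $\exp(E_0-\kappa_2|\theta|^2/2+Y+o(1))$, where
$$E_0=-\frac{|\delta|^2}{2\kappa_2}+\frac{\kappa_3}{6\kappa_2^3}\sum_u\delta_u^3,\qquad Y=\frac{\kappa_3}6\sum_u\big(3\mathrm i\alpha_u^2\theta_u-3\alpha_u\theta_u^2-\mathrm i\theta_u^3\big).$$
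Under the Gaussian weight on $\mathcal H$, $Y$ has mean zero, because $\sum_u\alpha_u=0$. Its variance is $\tilde O(a/b)$ by the Gaussian Poincaré inequality. Its real part is a centred quadratic form with variance $o(1)$, so $e^{2\operatorname{Re}Y}$ has bounded mean. The integral over the box, and the integral of its modulus, are therefore both asymptotic to $e^{E_0}(2\pi/\kappa_2)^{(a-1)/2}$.

**The rest of the tube.** Maclaurin's inequality gives $\Phi_v(w)\le e^{|w|^2}$ for real $w\in\mathcal H$ with $\|w\|_\infty\le1$. So $e\cdot X_v$ has uniformly exponential tails for unit vectors $e\in\mathcal H$. Since $|w|=o(1)$ in the tube, it follows that $\partial_e^2\log\Phi_v(w)=\operatorname{Var}(e\cdot X_v)+o(1)$ there.

Thus $-\log|\Phi(\alpha+\mathrm i\theta)|$ is even in $\theta$ and has Hessian at least $cbI$ on the ball $|\theta|\le\varrho$. Under such a log-concave density, each coordinate satisfies $\Pr(|\theta_u|>t)\le2e^{-cbt^2}$ [4]. All but a fraction $o(1)$ of the integral of the modulus therefore lies in the box.

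**Outside the tube.** Generate $X_v$ by choosing $\min(s_v,a-s_v)$ random disjoint pairs in $R$ and then one element of each pair. Add all unpaired elements if $s_v>a/2$. Let $J$ be the sum of $\|\theta_u-\theta_{u'}\|^2$ over the pairs. Conditioning on the pairs and using Cauchy–Schwarz gives
$$|\Phi_v(\alpha+\mathrm i\theta)|^2\le\Phi_v(2\alpha)\,\mathbb Ee^{-cJ}.$$
Outside the tube, $\mathbb EJ\ge c\varrho^2$. Also $\mathbb EJ^2=O(\mathbb EJ+(\mathbb EJ)^2)$. Hence
$$1-\mathbb Ee^{-cJ}\ge c'\,\mathbb E\frac J{1+J}\ge c'\,\frac{(\mathbb EJ)^2}{\mathbb EJ+\mathbb EJ^2}\ge c''\varrho^2.$$
The integrand is thus at most $\exp(\tilde O(a)-cLa)$. For large $L$, this is negligible compared with the main term, which is $e^{-\tilde O(a)}$.

**Conclusion.** We have shown that $P\sim\sqrt a\,(2\pi\kappa_2)^{-(a-1)/2}e^{E_0}$. Stirling's formula, with $\sum_u\delta_u=0$, gives
$$\binom{ab}{\lambda ab}^{-1}\prod_{u\in R}\binom b{s_u}\sim\sqrt a\,(2\pi b\varsigma)^{-(a-1)/2}\exp\Big(-\frac{|\delta|^2}{2b\varsigma}+\frac{1-2\lambda}{6b^2\varsigma^2}\sum_u\delta_u^3\Big).$$
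The cubic terms differ by $\tilde O(b^{-1/2})$. The logarithm of the quotient of the two expressions is therefore $-\frac12(1-\eta_C)+\frac12\eta_R(1-\eta_C)+o(1)$. Multiplying $P$ by $\prod_{v\in C}\binom a{s_v}$ finishes the proof. ∎

## Appendix B. Proof of Lemma 5

For distinct $u,u'\in R$, let $D=D_{uu'}$ be the set of vertices of $C\setminus\{u,u'\}$ adjacent to exactly one of them. Let $\mathcal F_{uu'}$ record $D$ and all adjacencies except those between $\{u,u'\}$ and $D$. Given $\mathcal F_{uu'}$, the neighbours of $u$ in $D$ form a uniform subset of size $(|D|+s_u-s_{u'})/2$.

**Part 1.** The conditional mean of the difference is at most $|s_u-s_{u'}|+2$ in absolute value. Hoeffding's inequality for sampling without replacement gives the claim, with negligible failure probability.

**Part 2.** In the same way, $d_B(u)-d_B(u')$ is within $\tilde O(\sqrt{|B|})$ of $(s_u-s_{u'})|D\cap B|/|D|$, read as $0$ if $D$ is empty. Call the pair *wide* if $|D|\ge\lambda(1-\lambda)b/2$. For a wide pair, this last quantity is $\tilde O(\sqrt{|B|})$.

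By Lemma 4, independent edges of probability $\lambda$ produce the given degrees with probability $e^{-\tilde O(a+b)}$. We can therefore ignore events whose probability in the independent model is at most $e^{-L(a+b)}$, for a large power $L$ of $\log n$.

In that model, fix $u$ and expose its neighbourhood. By bounded differences and a union bound, the probability that $a/3$ of the pairs $(u,u')$ are not wide is $e^{-\Omega(ab)}$. So any two vertices have a common wide partner. This proves part 2, again with negligible failure probability.

**Part 3.** We use a resampling bound in the style of exchangeable pairs [9]. By symmetry, assume $a\le b$, and also $|A|\le|B|$ if $R=C$. Put
$$\gamma=1_B-\frac{|B|}b,\qquad f(u)=\sum_{v\sim u}\gamma(v),\qquad F=\frac1a\sum_{u\in A,\,u'\in R}\big(f(u)-f(u')\big).$$
The claim is that $F=\tilde O(\sqrt{|A||B|})$.

Write $f(u)-f(u')=g_{uu'}+m_{uu'}$, where $m_{uu'}$ is the conditional mean given $\mathcal F_{uu'}$. Then
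$$m_{uu'}=\frac{s_u-s_{u'}}{|D|}\sum_{v\in D}\gamma(v)+O(1_{R=C}).$$
Given $\mathcal F_{uu'}$, both $g_{uu'}$ and $F$ are affine functions of the random subset of $D$, and their squared coefficients sum to $O(|B|)$. For $F$ in the case $R=C$, this uses $|A|\le|B|$. Hence $\mathbb E[Fg_{uu'}]=O(|B|)$, and
$$\mathbb EF^2\le O(|A||B|)+\|F\|_2\,\|G\|_2,\qquad G=\frac1a\sum_{u\in A,\,u'\ne u}|m_{uu'}|.\tag{8}$$

Using the cyclic shifts of $R$, divide the pairs in this sum into at most $3a$ matchings, each with at most $|A|$ pairs. Fix a matching and a choice of signs. In the independent model, $\sum\pm\sum_{v\in D_{uu'}}\gamma(v)$ has mean $O(|A|1_{R=C})$, and its squared bounded differences sum to $O(|A||B|)$. McDiarmid's inequality and a union bound over the signs give
$$\sum_{(u,u')}\Big|\sum_{v\in D_{uu'}}\gamma(v)\Big|=\tilde O\big(\sqrt{|A||B|b}\big)$$
outside an event that we may ignore. So the wide pairs of the matching contribute $\tilde O(\sqrt{|A||B|})$ to $\sum|m_{uu'}|$.

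In the independent model, $k$ given disjoint pairs all fail to be wide with probability $e^{-\Omega(kb)}$. So we may assume that only $\tilde O(1)$ pairs of the matching are not wide. Each contributes $\tilde O(\sqrt{|B|})$, by part 2 and the concentration of $g_{uu'}$.

Thus $G=\tilde O(\sqrt{|A||B|})$ outside a negligible event, and $G$ is always polynomially bounded. By (8), $\|F\|_2=\tilde O(\sqrt{|A||B|})$. Chebyshev's inequality finishes the proof. ∎
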